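# Unstable poles in iterative tangential interpolation of MIMO systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tangential interpolation algorithm of Jonas and Bamieh accepts any linear system without imaginary poles, but its stability theorem concerns only stable systems. We study what it does to unstable ones. For any frequencies and directions, the sum of the real parts of the unstable poles of the reduced model is at most that of the original. Conversely, every characteristic polynomial satisfying the strict inequality occurs, at any prescribed frequencies, for a system with one prescribed unstable pole. Changing a sign in the Gramian gives a second model. When defined, it never has more unstable poles than the original, and it obeys the reverse inequality if it has as many.

For simple unstable poles and single-output or full-block data, both models locate every unstable pole at a geometric rate, whatever the frequencies. The constants depend on the unstable part and on a pole region and a bound for the stable part, but not on the order of the system. For the original weights the rate is sharp in the worst case. Under the same assumptions, the total real part of the spurious unstable poles decays at least at this rate, and the second model converges in $L_2$.

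## I. Introduction

Reduced models built by rational interpolation are attractive because they require few evaluations of the frequency response. Their weak point is the location of their poles, which interpolation leaves free. This matters especially for unstable plants, since a controller designed on the model must stabilize all of its unstable poles, genuine or not.

The AAA algorithm [2] fixes the free parameters of a barycentric interpolant by linearized least squares on a sample set. Jonas and Bamieh [1] use a left-tangential interpolant and replace the sample set by the whole frequency axis. They express the weights through a Gramian and prove that a stable system yields a stable model. Related guarantees are due to Mullis and Roberts [3] and Gugercin [4]. The algorithm in [1] is formulated in $L_2$, however, and also accepts unstable systems. This suggests a question not raised there: *what remains of the stability theorem when the system is unstable?*

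Established methods for unstable systems treat the stable and antistable parts separately [5], [6], or approximate coprime factors [7]. In [1], one Krylov space mixes the two parts, so poles can pass between half-planes. The closest analysis we know is that of Embree [8], who bounds the unstable modes of an orthogonal projection using the Hermitian part of the state matrix. Such bounds depend on the realization. Our first inequality uses the same kind of argument in coordinates supplied by the Gramian of [5], where the bound depends only on the poles. Our converse is in the spirit of the prescribed Ritz values of [9], although here the Hermitian part is constrained. There is also an analogy with the natural frequencies of a passive network containing a tunnel diode [10].

In approximation theory, theorems of de Montessus type [11] locate the poles of a meromorphic function when the denominator degree equals their number. Here the degree grows at every step, so the surplus poles must be controlled. Denisov and Yattselev [12] recently obtained convergence of AAA on an interval for Nevanlinna–Pick functions and certain Pólya frequency series. We need no such positivity. The squared rate we obtain has the same origin as in Galerkin eigenvalue approximation [13], where left and right eigenvector errors multiply.

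Write $h(G)$ for the sum of the real parts of the unstable poles of $G$, the quantity that appears in Bode's sensitivity integral [14]. Let $R_+$ be the model of [1]. We prove the following.

- For all interpolation data, $h(R_+)\le h(G)$ (Theorem 1).
- For systems with one unstable pole, this is the only restriction on the poles of $R_+$, apart from the case of equality (Theorem 2). In particular, all of them can be unstable.
- A signed Gramian gives a model $R_-$ that, when defined, has at most as many unstable poles as $G$. If it has as many, then $h(R_+)\le h(G)\le h(R_-)$ (Theorem 3).
- For simple unstable poles and single-output or full-block data, this enclosure closes geometrically under every frequency selection rule, and $R_-$ converges in $L_2$ (Theorem 4). The rate for the poles of $R_+$ is sharp in the worst case (Theorem 5).

Section II formulates the problem and Section III gives the realizations we use. Section IV treats fixed data, and Section V treats a growing number of frequencies. Section VI works out an example. Two longer arguments are deferred to the Appendix.

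## II. Problem formulation and main results

**Notation 1.** Let $G(s)=D+C(sI-A)^{-1}B$ be a minimal realization of a $p\times q$ system with $n$ states and no imaginary poles. Write $G=D+G_s+G_u$, with $G_s$ stable, $G_u$ antistable, and both strictly proper.

For a proper rational matrix $F$, let $\nu(F)$ be the number of its poles in the open right half-plane, and $h(F)$ the sum of their real parts. Poles are counted as eigenvalues of a minimal realization. For a polynomial, $h$ refers to its roots. We set $m=\nu(G)$, write $\|\cdot\|$ for the Euclidean or spectral norm, and put
$$\|F\|_2^2=\frac1{2\pi}\int_{-\infty}^\infty\|F(j\omega)\|_F^2\,d\omega .$$

**Notation 2.** The interpolation data are distinct real frequencies $\omega_1,\dots,\omega_\ell$ and matrices $U_k\in\mathbb C^{p\times r_k}$ with orthonormal columns. In [1] these columns are singular vectors of $G(j\omega_k)$, but we allow any choice. Let $r=\sum_k r_k$ and
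$$\mathcal A=\operatorname{diag}(j\omega_kI_{r_k}),\qquad \mathcal B=\operatorname{col}(U_k^*),\qquad \mathcal C=\operatorname{col}\big(U_k^*C(j\omega_kI-A)^{-1}\big).$$
The row space of $\mathcal C$ is $\mathcal V$, and $\psi(s)=\prod_k(s-j\omega_k)$.

Given weights $\mathbb W=[W_1\ \cdots\ W_\ell]$, the model is $R=M^{-1}N$, where
$$M(s)=I+\sum_k\frac{W_kU_k^*}{s-j\omega_k},\qquad N(s)=D+\sum_k\frac{W_kU_k^*G(j\omega_k)}{s-j\omega_k}.$$
We use two identities from [1, Secs. III and IV], whose derivations hold for any $U_k$:
$$R=D+\mathbb W(sI-\mathcal A+\mathcal B\mathbb W)^{-1}\mathcal CB,\qquad MG-N=(C-\mathbb W\mathcal C)(sI-A)^{-1}B. \tag{1}$$

Split $(sI-A)^{-1}B=\theta_s+\theta_u$ into stable and antistable parts. Let $\Theta_s=\frac1{2\pi}\int\theta_s\theta_s^*\,d\omega$, and define $\Theta_u$ likewise. For $t=\pm1$, put
$$\Theta_t=\Theta_s+t\Theta_u,\qquad \mathbb W_t=C\Theta_t\mathcal C^*(\mathcal C\Theta_t\mathcal C^*)^{-1}. \tag{2}$$
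When the inverse exists, call the resulting model $R_t$, abbreviated $R_\pm$. By (1), $\mathbb W_t$ is the stationary point of
$$\|(MG-N)_s\|_2^2+t\,\|(MG-N)_u\|_2^2. \tag{3}$$
Stable and antistable parts are orthogonal in $L_2$. Thus $\Theta_+$ is the Gramian of [1], and $R_+$ is the model computed there.

**Assumption 1.** The matrix $\mathcal C$ has full row rank.

This is assumed throughout. Since $\Theta_+\succ0$, it is the invertibility assumption of [1], and it can be arranged by deleting dependent rows.

**Problem 1.** Which unstable poles can $R_+$ have, and how do they behave as frequencies are added?

The natural guess $\nu(R_+)\le\nu(G)$ is false. We show that the original weights control $h$, while the signed weights control $\nu$.

## III. State space realizations

Block-diagonalize $A$, as in [5], and normalize the Gramian of each block. In these coordinates,
$$A=\begin{bmatrix}A_s&0\\0&A_u\end{bmatrix},\quad B=\begin{bmatrix}B_s\\B_u\end{bmatrix},\quad C=[C_s\ \ C_u],\quad \Theta_t=J:=\begin{bmatrix}I&0\\0&tI_m\end{bmatrix},$$
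and the two Lyapunov equations read
$$A_s+A_s^*=-B_sB_s^*,\qquad A_u+A_u^*=B_uB_u^*. \tag{4}$$
Vectors are partitioned in the same way. The triple $(A_u,B_u,C_u)$ is determined by $G_u$ up to a unitary transformation. Taking a trace in (4) gives
$$\|B_u\|_F^2=2h(G). \tag{5}$$

**Lemma 1.** Let the rows of $V$ be a basis of $\mathcal V$, and set
$$P=VJV^*,\qquad b=V\begin{bmatrix}B_s\\0\end{bmatrix},\qquad c=V\begin{bmatrix}0\\B_u\end{bmatrix}.$$
Then $R_t$ is defined exactly when $P$ is invertible. Its realization (1) is similar to
$$A_r=VAJV^*P^{-1},\qquad B_r=b+c,\qquad C_r=CJV^*P^{-1},$$
and
$$A_rP+PA_r^*=t\,cc^*-bb^*. \tag{6}$$
Every eigenvalue of $A_r$ other than the points $j\omega_k$ is observable. If $t=1$, every eigenvalue off the imaginary axis is also controllable, and so is a pole of $R_+$ with the same multiplicity.

*Proof.* For $V=\mathcal C$, the realization follows from (2) and the identity $\mathcal A\mathcal C-\mathcal BC=\mathcal CA$. A change of basis in $\mathcal V$ acts by similarity. Equation (6) follows from (4).

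If $(\mathcal A-\mathcal B\mathbb W)x=\mu x$ and $\mathbb Wx=0$ with $x\ne0$, then $\mu$ is an eigenvalue of $\mathcal A$. This proves observability.

Let $t=1$, and suppose that $w\ne0$ satisfies $wA_r=\mu w$ and $w(b+c)=0$. Then (6) gives $2\operatorname{Re}\mu\;wPw^*=\|wc\|^2-\|wb\|^2=0$. Since $P\succ0$, we have $\operatorname{Re}\mu=0$. ∎

## IV. Unstable poles of the reduced model

### A. The sum of the real parts

**Theorem 1.** For all frequencies and directions, $h(R_+)\le h(G)$.

*Proof.* Take $V$ with orthonormal rows, so that $P=I$. Let the columns of $Q$ be an orthonormal basis of the invariant subspace of $A_r$ belonging to the open right half-plane. By Lemma 1,
$$2h(R_+)=\operatorname{tr}Q^*(A_r+A_r^*)Q=\|Q^*c\|_F^2-\|Q^*b\|_F^2\le\|c\|_F^2. \tag{7}$$
Finally, $\|c\|_F^2\le\|B_u\|_F^2=2h(G)$ by (5). ∎

### B. Attainable pole sets

Theorem 1 leaves open how the sum is divided among the poles. Every division is possible, even when only one state is removed.

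**Theorem 2.** Let $\operatorname{Re}\lambda>0$, let $\omega_1,\dots,\omega_r$ be distinct real numbers, and let $\chi$ be a monic polynomial of degree $r\ge1$ with
$$h(\chi)<\operatorname{Re}\lambda .$$
There is a single-input, single-output system $G$ of McMillan degree $r+1$, with the pole $\lambda$ and $r$ stable poles, for which the state matrix of $R_+$ at these frequencies has characteristic polynomial $\chi$.

If $\chi$ has an imaginary root that is not an interpolation point, $G$ can be chosen so that $\|G-R_+\|_2=\infty$. If $\lambda$ and $\chi$ are real and the frequency set is symmetric about zero, $G$ can be chosen real.

*Proof.* See Appendix A. ∎

By Lemma 1, the roots of $\chi$ off the axis are actual poles of $R_+$. They cannot be removed by passing to a minimal realization.

### C. The signed weights

**Theorem 3.** Whenever $R_-$ is defined, $\nu(R_-)\le\nu(G)$. If equality holds, then
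$$h(R_+)\le h(G)\le h(R_-).$$

*Proof.* Let $t=-1$, and suppose that $A_r$ has $k$ eigenvalues in the open right half-plane. Choose $X\in\mathbb C^{k\times r}$ of full row rank with $XA_r=\Lambda X$, where $\Lambda$ has those eigenvalues. Write $XV=[X_s\ \ X_u]$ and
$$E=-XPX^*=X_uX_u^*-X_sX_s^*.$$
Equation (6) gives
$$\Lambda E+E\Lambda^*=F:=X_sB_sB_s^*X_s^*+X_uB_uB_u^*X_u^*.$$
Hence $E=\int_0^\infty e^{-\Lambda\tau}Fe^{-\Lambda^*\tau}d\tau\succeq0$. Since $XV$ has full row rank,
$$2X_uX_u^*\succeq X_sX_s^*+X_uX_u^*\succ0 .$$
The matrix $X_u$ has $m$ columns, so $\nu(R_-)\le k\le m$.

Suppose that $\nu(R_-)=m$. Then $k=m$ and $(\Lambda,XB_r)$ is controllable. Since $XB_rB_r^*X^*\preceq2F$, the integral gives $E\succ0$. Normalize $X$ so that $X_u=I$. Then $E\preceq I$, and
$$2h(R_-)=\operatorname{tr}(E^{-1}F)\ge\operatorname{tr}F\ge\|B_u\|_F^2=2h(G).$$
The other inequality is Theorem 1. ∎

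## V. Behavior across iterations

### A. Convergence for arbitrary frequencies

**Assumption 2.**

1. The space $\mathcal V$ contains every row of $C(j\omega_kI-A)^{-1}$, for $k=1,\dots,\ell$.
2. We have $m\ge1$, and the eigenvalues $\lambda_1,\dots,\lambda_m$ of $A_u$ are distinct.
3. The poles of $G_s$ lie in the interior of a closed Jordan region $\Delta$ in the open left half-plane, and $\|G_s\|_F\le L$ on $\partial\Delta$.

The first condition holds when $p=1$ or all $U_k$ are square, and it survives deletion of dependent rows. The third holds for every system with suitable $\Delta$ and $L$.

Let $\phi$ map $\Omega=(\mathbb C\cup\{\infty\})\setminus\Delta$ conformally onto the unit disk, with $\phi(\infty)=0$. Define
$$\beta_a(s)=\frac{\phi(s)-\phi(a)}{1-\overline{\phi(a)}\phi(s)},\qquad \Phi=\prod_{k=1}^\ell\beta_{j\omega_k},\qquad \eta=\max_i|\Phi(\lambda_i)|.$$
Let $\rho<1$ be the maximum of $|\phi|$ on the closed right half-plane. There each factor of $\Phi$ has modulus at most $\kappa=2\rho/(1+\rho^2)<1$. Thus, for any frequencies,
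$$\eta\le\kappa^\ell,\qquad \sup_\omega|\Phi(j\omega)|\le\kappa^\ell. \tag{8}$$

From now on, the threshold $\ell_0$ and the constants in $O(\cdot)$ depend only on $G_u$, $\Delta$ and $L$. They do not depend on $n$ or on the frequencies. By (8), increasing $\ell_0$ makes $\eta$ as small as needed.

**Theorem 4.** Under Assumption 2 there is an $\ell_0$ such that, for $\ell\ge\ell_0$, the model $R_-$ is defined and the following hold.

(a) Each of $R_+$ and $R_-$ has a pole within $O(\eta^2)$ of each $\lambda_i$.

(b) The real parts of the remaining unstable poles of $R_+$ sum to $O(\eta^2)$.

(c) The model $R_-$ has no other poles in the closed right half-plane, and
$$h(R_+)\le h(G)\le h(R_-)\le h(R_+)+O(\eta^2).$$

(d) The true error satisfies $\|G-R_-\|_2=O\big(\sqrt r\,\sup_\omega|\Phi(j\omega)|\big)=O(\sqrt\ell\,\kappa^\ell)$.

The proof rests on showing that $\mathcal V$ nearly contains the unstable coordinates. We first estimate the kernel of $\mathcal C$.

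**Lemma 2.** Under Assumption 2, let $\ell\ge\ell_0$, $y\in\ker\mathcal C$ and $\hat y=(I-A_s)^{-1}y_s$. Then
$$\|y_u\|=O(\eta)\|\hat y\|,\qquad \|C(j\omega I-A)^{-1}y\|=O(1)\,\frac{|\Phi(j\omega)|}{1+|\omega|}\,\|\hat y\|. \tag{9}$$
Moreover, there is a matrix $[Y\ \ I_m]$ with rows in $\mathcal V$ such that
$$\|Y\|=O(\eta),\qquad \|YA_s\|=O(\eta). \tag{10}$$

*Proof.* The stable block has identity Gramian, so $\|E\|_F=\|E(sI-A_s)^{-1}B_s\|_2$ for every matrix $E$ of compatible size. Schwarz's lemma gives $\|G_s\|_F\le L|\phi|$ on $\Omega$. Therefore $\|C_s\|_F=\|G_s\|_2=O(1)$. For $\zeta\in\partial\Delta$, the resolvent identity gives
$$\|C_s(\zeta I-A_s)^{-1}\|_F=\left\|\frac{G_s(s)-G_s(\zeta)}{\zeta-s}\right\|_2\le\frac{2L}{\sqrt{2|\operatorname{Re}\zeta|}}.$$

Put $f(s)=C(sI-A)^{-1}y$, so that
$$f(s)=\big[C_s+(1-s)C_s(sI-A_s)^{-1}\big]\hat y+C_u(sI-A_u)^{-1}y_u .$$
The preceding bounds give $\|f\|=O(\|\hat y\|+\|y_u\|)$ on $\partial\Delta$.

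The function $f$ vanishes at infinity and, by the first condition of Assumption 2, at every $j\omega_k$. In $\Omega$ it has at most simple poles, located at the $\lambda_i$. Hence $f\prod_i\beta_{\lambda_i}/(\phi\Phi)$ is analytic in $\Omega$. The moduli of the scalar factors tend to one at the boundary, so the maximum principle yields
$$\|f(s)\|=O\big(\|\hat y\|+\|y_u\|\big)\frac{|\phi(s)\Phi(s)|}{\prod_i|\beta_{\lambda_i}(s)|},\qquad s\in\Omega. \tag{11}$$

The residue of $f$ at $\lambda_i$ is $C_u$ applied to the $i$th eigencomponent of $y_u$. By observability, $C_u$ is injective on each eigenspace. Thus (11) implies $\|y_u\|=O(\eta)(\|\hat y\|+\|y_u\|)$. For small $\eta$ this gives the first estimate in (9). The second follows from (11), because $|\phi(j\omega)|=O(1/(1+|\omega|))$ and each $|\beta_{\lambda_i}|$ is bounded below on the axis.

On $\ker\mathcal C$, therefore, $y_u$ is a linear function of $\hat y$ with norm $O(\eta)$. Extend this function to a matrix $-H$ of the same norm, and set $Y=H(I-A_s)^{-1}$. Then $[Y\ \ I]$ annihilates $\ker\mathcal C$, so its rows lie in $\mathcal V$. By (4), $\|(I-A_s)^{-1}\|\le1$. Together with $YA_s=Y-H$, this proves (10). ∎

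*Proof of Theorem 4.* We first show that $R_-$ is defined. Take $V$ with orthonormal rows, and let $V_u$ be its last $m$ columns. Each unit row $[0\ \ u]$ lies within $\|Y\|$ of $\mathcal V$, so
$$(1-\|Y\|^2)I\preceq V_u^*V_u\preceq I.$$
For $t=-1$ we have $P=I-2V_uV_u^*$. Once $\|Y\|\le1/2$,
$$\|P\|\le1,\qquad\|P^{-1}\|\le2,\qquad P\text{ has exactly }m\text{ negative eigenvalues}. \tag{12}$$

To locate the poles for either sign, use instead the basis
$$V=\begin{bmatrix}Y&I\\V_0&0\end{bmatrix},$$
where the rows of $V_0$ are an orthonormal basis of $\{v:[v\ \ 0]\in\mathcal V\}$. With $S=sI-A_s$,
$$(sI-A_r)P=\begin{bmatrix}t(sI-A_u)+YSY^*&YSV_0^*\\V_0SY^*&V_0SV_0^*\end{bmatrix}.$$
Let $\operatorname{Re}s>0$. By (4), $\operatorname{Re}x^*Sx\ge\operatorname{Re}s\,\|x\|^2$, so the lower right block is invertible. Its Schur complement is
$$t(sI-A_u)+Z(s),\qquad Z=YSX,\qquad X=Y^*-V_0^*(V_0SV_0^*)^{-1}V_0SY^*. \tag{13}$$
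The eigenvalues of $A_r$ in the open right half-plane are the zeros of the determinant of this Schur complement, with multiplicity.

Since $V_0SX=0$, we have $X^*SX=YSX$. Thus, for every column $a$,
$$\operatorname{Re}s\,\|Xa\|^2\le\|a\|\,\|YS\|\,\|Xa\|.$$
It follows that
$$\|Z(s)\|\le\frac{\|Y(sI-A_s)\|^2}{\operatorname{Re}s}. \tag{14}$$

Fix disjoint closed disks $\mathcal D_i$ centered at the $\lambda_i$ and contained in the open right half-plane. On $\mathcal D_i$, (10) and (14) give $\|Z\|=O(\eta^2)$, while $\|(sI-A_u)^{-1}\|=O(1/|s-\lambda_i|)$. Hence, for every $\tau\in[0,1]$, the matrix $t(sI-A_u)+\tau Z(s)$ is invertible on $\mathcal D_i$ outside a concentric disk of radius $O(\eta^2)$. By the argument principle, $A_r$ has exactly one eigenvalue $\mu_i$ in $\mathcal D_i$, and $|\mu_i-\lambda_i|=O(\eta^2)$.

For $t=1$, Lemma 1 shows that $\mu_i$ is a pole. For $t=-1$ we must check controllability. Let $w=[u\ \ v]$ be a left eigenvector, partitioned like the rows of $V$. Then $u$ is a nonzero left null vector of the Schur complement, and we scale it to unit length. Since $wc=uB_u$, (4) gives
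$$2\operatorname{Re}\mu_i-\|wc\|^2=2\operatorname{Re}\,uZ(\mu_i)u^*=O(\eta^2).$$
Also $wPw^*\ge-1$, so (6) gives $\|wb\|^2+\|wc\|^2\le2\operatorname{Re}\mu_i$. Thus $\|wb\|=O(\eta)$, while $\|wc\|$ is bounded away from zero. Hence $w(b+c)\ne0$, which proves (a).

For either sign, $\sum_i\operatorname{Re}\mu_i=h(G)+O(\eta^2)$. Theorem 1 now gives (b). Theorem 3 gives (c), except for the absence of imaginary poles. That follows from (d), which is proved in Appendix B. ∎

### B. Sharpness

The pole error $\eta^2$ cannot be improved for $R_+$. The same examples show that no threshold depending only on $G_u$, $\Delta$ and $L$ removes the spurious poles in (b).

**Theorem 5.** Fix $\Delta$ and $G_u=1/(s-\lambda)$, with $\sigma=\operatorname{Re}\lambda>0$. There is a constant $K>0$ with the following property. For any $r=\ell\ge1$ distinct frequencies, some scalar system $G=G_s+G_u$ satisfies Assumptions 1 and 2 with $L=2$, and
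$$\nu(R_+)=r,\qquad h(G)-h(R_+)\ge K\eta^2 .$$
In particular, every pole of $R_+$ is at distance at least $K\eta^2$ from $\lambda$.

*Proof.* Fix $a$ in the interior of $\Delta$. The function $(s-a)^{r+1}\phi\Phi/\psi$ is analytic in $\Omega$ and continuous on its closure. By Mergelyan's theorem [15, Thm. 20.5], a function continuous on a closed Jordan region and analytic inside is a uniform limit of polynomials. Apply this in the variable $1/(s-a)$, and divide the approximant by $(s-a)^{r+1}$. We obtain a rational $g$ of relative degree at least $r+1$, with its only pole at $a$, such that
$$G_s:=\psi g\quad\text{satisfies}\quad |G_s|\le2\text{ on }\partial\Delta,\qquad |G_s(\lambda)|\ge\tfrac12|\phi(\lambda)|\,\eta .$$

Since $\Theta_+=I$, the map $v\mapsto v(sI-A)^{-1}B$ is an isometry from rows into $L_2$. It takes $C(j\omega_kI-A)^{-1}$ to $(G(s)-G(j\omega_k))/(j\omega_k-s)$. It therefore takes $\mathcal V$ onto the functions
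$$f(s)g(s)+\frac{f(\lambda)}{\psi(\lambda)(s-\lambda)},\qquad f\text{ a polynomial of degree}<r. \tag{15}$$
These form a space of dimension $r$, so Assumption 1 holds.

Let $v\in\mathcal V$ correspond to $f$. The point evaluation bound in $H_2$ gives
$$\|v_s\|=\|fg\|_2\ge\sqrt{2\sigma}\,|f(\lambda)g(\lambda)|=2\sigma|G_s(\lambda)|\,|v_u|.$$
Take $V$ with orthonormal rows and put $\delta=4\sigma^2|G_s(\lambda)|^2$. Then $\|c\|^2\le2\sigma/(1+\delta)$, so (7) yields
$$h(G)-h(R_+)\ge\frac{\sigma\delta}{1+\delta}\ge\frac{\sigma^3|\phi(\lambda)|^2}{1+16\sigma^2}\,\eta^2 .$$

Because $G_s$ vanishes at every interpolation point, $b=0$. By (6), $A_r+A_r^*=cc^*$, so all eigenvalues have nonnegative real part.

Suppose that $wA_r=j\omega_0w$ with $w\ne0$ and $\omega_0$ real. Then $wc=0$, so $v=wV$ satisfies $v_u=0$ and $vB=0$. Its polynomial in (15) has the form $f=(s-\lambda)f_0$ with $f_0\ne0$. The row $v(A-j\omega_0I)$ is orthogonal to $\mathcal V$ and corresponds to $(s-j\omega_0)fg$. Pairing it with the element of (15) defined by $(s-j\omega_0)f_0$ gives
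$$\int_{-\infty}^\infty(j\omega-\lambda)(\omega-\omega_0)^2|f_0(j\omega)g(j\omega)|^2\,d\omega=0 .$$
The real part of this integral is negative, a contradiction. All $r$ eigenvalues are therefore unstable, and they are poles by Lemma 1. ∎

## VI. A worked example

Take the frequencies $\pm1$ and
$$G(s)=\frac1{s-1}+\alpha\frac{s^2+1}{(s+1)^3},\qquad \alpha\in\mathbb R\setminus\{0\}.$$
By conjugate symmetry, $M=\chi/(s^2+1)$ with real $\chi=s^2+\chi_1s+\chi_0$. Expression (3) becomes
$$\frac{\alpha^2}{16}\big(3\chi_0^2-2\chi_0+3+\chi_1^2\big)+\frac t8(1+\chi_0+\chi_1)^2 .$$
At its stationary point, $\chi$ is proportional to
$$(8+3t\alpha^2)s^2-8s+t\alpha^2 .$$
Both roots are poles, since $R_t=(1-M(1)/M(s))/(s-1)$ and $M(1)\ne0$.

Thus $R_+$ has two unstable poles for every $\alpha\ne0$, and $h(R_+)=8/(8+3\alpha^2)<1$. For $\alpha=1$ the values are as follows.

| System | Poles | $\nu$ | $h$ |
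|---|---|---|---|
| $R_+$ | $(4\pm\sqrt5)/11$ | 2 | $0.727\ldots$ |
| $G$ | $1,-1,-1,-1$ | 1 | $1$ |
| $R_-$ | $(4\pm\sqrt{21})/5$ | 1 | $1.716\ldots$ |

The model $R_-$ is undefined at $\alpha^2=8/3$ and stable for $\alpha^2>8/3$. Both qualifications in Theorem 3 are therefore needed.

## VII. Discussion and conclusion

For unstable systems, the stability theorem of [1] becomes the inequality $h(R_+)\le h(G)$. An unstable reduced model therefore proves that the system is unstable, but its number of unstable poles can be misleading. Under Assumption 2, the genuine poles account for nearly all of $h(G)$, which forces the spurious unstable poles toward the axis. The signed weights eventually give the correct count and bound $h(G)$ from above.

All results concern exact arithmetic. When $G_u$ is available explicitly, one can also retain it and reduce only $G_s$, and we claim no advantage over that procedure. Theorems 1 and 3 allow arbitrary tangential directions, whereas Theorem 4 requires single-output or full-block data. We have not characterized the attainable pole sets when several unstable poles of $G$ are prescribed.

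## Appendix

### A. Proof of Theorem 2

We construct the reduced state matrix, add one state, and choose an output that produces the required row space.

*Step 1: the reduced matrix.* Let $k(sI-F)^{-1}g$ be a minimal realization of $1/\chi$. We use the following standard facts about the linear-quadratic regulator [16]. For $\varepsilon>0$, the equation
$$F^*X+XF-Xgg^*X+\varepsilon^2k^*k=0$$
has a solution $X\succ0$ for which $F-gg^*X$ is stable. The characteristic polynomial $\chi_\varepsilon$ of this matrix satisfies the return-difference identity
$$|\chi_\varepsilon(j\omega)|^2=|\chi(j\omega)|^2+\varepsilon^2 .$$
As $\varepsilon\to0$, the roots of $\chi_\varepsilon$ therefore tend to those of $\chi$, with the unstable ones reflected across the axis. Hence
$$g^*Xg=\operatorname{Re}\operatorname{tr}F-\operatorname{Re}\operatorname{tr}(F-gg^*X)\longrightarrow2h(\chi).$$

Fix $\varepsilon$ with $g^*Xg<2\operatorname{Re}\lambda$, and set
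$$A_r=X^{1/2}FX^{-1/2},\qquad c=X^{1/2}g,\qquad b=\pm\varepsilon X^{-1/2}k^*.$$
For either sign, $A_r+A_r^*=cc^*-bb^*$, the pair $(A_r,c)$ is controllable, and $\|c\|^2<2\operatorname{Re}\lambda$. Since $b^*(sI-A_r)^{-1}c=\pm\varepsilon/\chi$,
$$\det\begin{bmatrix}sI-A_r&-c\\b^*&0\end{bmatrix}=\pm\varepsilon\ne0\qquad\text{for all }s. \tag{16}$$

*Step 2: one more state.* Define
$$c_0=\sqrt{2\operatorname{Re}\lambda-\|c\|^2},\qquad \tilde c=\begin{bmatrix}c\\c_0\end{bmatrix},\qquad \tilde b=\begin{bmatrix}b\\-c^*b/c_0\end{bmatrix},\qquad d=\frac{(\lambda I-A_r)c}{c_0}.$$
Then $\tilde c^*\tilde b=0$ and $\|\tilde c\|^2=2\operatorname{Re}\lambda$. Let $A$ be the square matrix whose first $r$ rows are $[A_r\ \ d]$, with last row chosen so that
$$A+A^*=\tilde c\tilde c^*-\tilde b\tilde b^*. \tag{17}$$
This determines $A$ except for the imaginary part of its last diagonal entry.

The first $r$ entries of $(A-\lambda I)\tilde c$ vanish by the definition of $d$. By (17),
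$$\operatorname{Re}\tilde c^*(A-\lambda I)\tilde c=\tfrac12\|\tilde c\|^4-\operatorname{Re}\lambda\,\|\tilde c\|^2=0,$$
so the last entry is imaginary. Use the remaining freedom to make it zero. Then $A\tilde c=\lambda\tilde c$, and (17) gives $A^*\tilde c=\bar\lambda\tilde c$. Thus $\tilde c^\perp$ is invariant, and the restriction $A_s$ of $A$ to it satisfies $A_s+A_s^*=-\tilde b\tilde b^*$.

Suppose that $A_s$ had an eigenvector $y$ with eigenvalue $\mu$, where $\operatorname{Re}\mu\ge0$. The last equation forces $\tilde b^*y=0$. Choose a scalar $\gamma$ such that $y-\gamma\tilde c=\operatorname{col}(x,0)$. Then $x\ne0$ and
$$b^*x=0,\qquad(\mu I-A_r)x=\gamma(\lambda-\mu)c,$$
contradicting (16). So $A_s$ is stable.

With $B=\tilde b+\tilde c$, the pair $(A,B)$ is unitarily equivalent to one satisfying (4). Hence $\Theta_+=I$ and $(A,B)$ is controllable.

*Step 3: the output.* Since $h(\chi)<\operatorname{Re}\lambda$, we have $\chi(\lambda)\ne0$, so $(A_r,d)$ is controllable. Choose a row $z_0$ with
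$$z_0A_r^id=0\quad(0\le i<r-1),\qquad z_0A_r^{r-1}d=1,$$
and put $z=[z_0\ \ 0]$. By induction, $zA^i=[z_0A_r^i\ \ 0]$ for $i<r$, and $zA^r$ has last entry one. The matrix $(z_0A_r^{i+i'}d)_{0\le i,i'<r}$ is antitriangular with unit antidiagonal. Hence $z,\dots,zA^{r-1}$ span the rows of $V=[I_r\ \ 0]$, and $(z,A)$ is observable.

Set $C=z\psi(A)$ and $D=0$. Since $\psi(A)$ is invertible and commutes with $A$, the realization is minimal. With $\psi_k=\psi/(s-j\omega_k)$,
$$C(j\omega_kI-A)^{-1}=-z\psi_k(A).$$
The $\psi_k$ form a basis of the polynomials of degree less than $r$, so $\mathcal V$ is the row space of $V$. By Lemma 1, $R_+$ has state matrix $VAV^*=A_r$, with characteristic polynomial $\chi$, and input matrix $b+c$.

Finally, an imaginary root of $\chi$ other than the interpolation points is observable by Lemma 1. Since $(A_r,c)$ is controllable, its left eigenvector $w$ is unique up to scale and $wc\ne0$. At least one sign of $b$ gives $w(b+c)\ne0$. The root is then a pole, so $\|G-R_+\|_2=\infty$.

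For real $\lambda$, $\chi$ and $\psi$, every step can be performed with real matrices. ∎

### B. Proof of Theorem 4(d)

Let $t=-1$ and take $V$ with orthonormal rows, so that (12) holds. Put
$$\Gamma(s)=JV^*P^{-1}(sI-A_r)^{-1}V .$$
Then
$$R_-=D+C\Gamma B,\qquad V(sI-A)\Gamma=V,\qquad V\Gamma V^*=(sI-A_r)^{-1}. \tag{18}$$

*Step 1: a resolvent bound.* Let $s\in\partial\mathcal D_i$ and $x=\Gamma(s)f$. By (18), every row in $\mathcal V$ annihilates $(sI-A)x-f$. Using the rows of $[Y\ \ I]$ and (10) gives
$$\|x_u\|=O(\|f\|+\eta\|x_s\|).$$
Using the row $x^*J\in\mathcal V$ and (4) gives
$$\operatorname{Re}s\,\|x_s\|^2\le O(\|x_u\|^2)+\|x\|\,\|f\|.$$
For small $\eta$ these imply $\|x\|=O(\|f\|)$. Hence $\|(sI-A_r)^{-1}\|=O(1)$ on each $\partial\mathcal D_i$. By contour integration, the spectral projector $\Pi$ of $A_r$ for $\mu_1,\dots,\mu_m$ has norm $O(1)$.

*Step 2: a bound on the reduced state.* For $\varepsilon>0$, set $A_\varepsilon=A_r-\varepsilon P^{-1}$ and $B_\varepsilon=[b\ \ c\ \ \sqrt{2\varepsilon}I]$. By (6),
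$$A_\varepsilon P+PA_\varepsilon^*=-B_\varepsilon B_\varepsilon^*\prec0 .$$
The inertia theorem [17] states that, under this strict inequality, $A_\varepsilon$ has no imaginary eigenvalues and has as many unstable eigenvalues as $P$ has negative ones. By (12) this number is $m$. Its unstable spectral projector $\Pi_\varepsilon$ therefore tends to $\Pi$ as $\varepsilon\to0$.

Projecting the Lyapunov equation shows that the stable and antistable parts of $(sI-A_\varepsilon)^{-1}B_\varepsilon$ have Gramians $(I-\Pi_\varepsilon)P(I-\Pi_\varepsilon)^*$ and $-\Pi_\varepsilon P\Pi_\varepsilon^*$. Consequently,
$$\|(sI-A_\varepsilon)^{-1}B_\varepsilon\|_2^2=\operatorname{tr}(P-\Pi_\varepsilon P-P\Pi_\varepsilon^*)\le r+2m\|\Pi_\varepsilon\|.$$
Fatou's lemma gives $\|(sI-A_r)^{-1}[b\ \ c]\|_2^2=O(r)$. With (12), this yields
$$\|\Gamma B\|_2=O(\sqrt r). \tag{19}$$

*Step 3: the error.* Suppose that $j\omega$ is not an eigenvalue of $A_r$, and set
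$$y=B-(j\omega I-A)\Gamma(j\omega)B .$$
By (18), the columns of $y$ lie in $\ker\mathcal C$, and $G(j\omega)-R_-(j\omega)=C(j\omega I-A)^{-1}y$.

Let $T=(I-A_s)^{-1}$. Equation (4) gives $\|T\|\le1$ and $TB_sB_s^*T^*=T+T^*-2TT^*\preceq2I$. Also $T(j\omega I-A_s)=I+(j\omega-1)T$. Therefore
$$\|Ty_s\|_F\le\sqrt{2q}+(2+|\omega|)\|\Gamma(j\omega)B\|_F .$$
Applying (9) to each column of $y$ gives
$$\|G(j\omega)-R_-(j\omega)\|_F=O(|\Phi(j\omega)|)\left(\frac1{1+|\omega|}+\|\Gamma(j\omega)B\|_F\right).$$
Take the $L_2$ norm and use (19), (8) and $r\le p\ell$. ∎
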